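# Minimal Projections onto Zero-Trace Matrices: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart proved that the map $\mathbf{M}\mapsto\mathbf{M}-(\mathrm{tr}(\mathbf{M})/k)\mathbf{I}$ is a minimal projection from $\mathbb{R}^{k\times k}$ onto the zero-trace matrices for every unitarily invariant norm. This theorem is derived here in a few lines from one finite sum and the triangle inequality. The argument uses no Haar measure, no spectral theorem, and no existence or uniqueness result for projections. It only requires the norm to be invariant under conjugation by signed permutation matrices. For $k\ge2$, it therefore also confirms the projection constant $2-1/k$ that was found experimentally for the maximal row-sum and column-sum norms. Finally, the projection constant is shown to be at most $2(k-1)/k$ for every unitarily invariant norm, with equality for the spectral and nuclear norms.

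*Key words and phrases:* minimal projections, projection constants, matrix spaces, unitarily invariant norms.

*AMS classification:* 41A65, 46B20, 15A60.

## 1 Introduction

This note gives an elementary proof of the main theoretical result of Foucart's article [7], which exhibits a minimal projection onto the zero-trace matrices for all unitarily invariant norms at once. The proof evaluates an arbitrary projection at the identity matrix and observes that finitely many conjugates of the resulting matrix add up to zero.

Averaging over isometries is a standard way to find minimal projections. It goes back to work on the Fourier projection and to Grünbaum [8] and Rudin [11], see [1] for an account. It has been applied to other matrix subspaces in [6, Chapter 9] and [9]. The proof in [7] is of this type, and so is ours. What we contribute is a way of carrying out the average that makes the other steps unnecessary. Section 2 contains the complete proof, followed by a comparison with earlier arguments. Section 3, which is not needed for the main theorem, computes or bounds the projection constants. It first establishes a value obtained numerically in [7, Table 1]. It then recovers [7, Theorem 3] and extends [7, Corollary 4] from Ky-Fan norms to all unitarily invariant norms.

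Throughout, $k\ge2$ is an integer, $[\![1:k]\!]=\{1,\ldots,k\}$, and $\mathbf{e}_j$ and $\mathbf{E}_{i,j}$ are the standard basis vectors and matrices. We set

$$
\mathbb{U}:=\{\mathbf{M}\in\mathbb{R}^{k\times k}:\mathrm{tr}(\mathbf{M})=0\},
\qquad
\mathcal{Q}(\mathbf{M}):=\mathbf{M}-\frac{\mathrm{tr}(\mathbf{M})}{k}\mathbf{I}.
$$

A projection onto $\mathbb{U}$ is a linear map on $\mathbb{R}^{k\times k}$ that takes its values in $\mathbb{U}$ and fixes each element of $\mathbb{U}$. The map $\mathcal{Q}$ is one of them. Given a norm $\|\cdot\|$ on $\mathbb{R}^{k\times k}$, we write $|||\mathcal{P}|||$ for the induced norm of a linear map $\mathcal{P}$. The projection constant $\lambda(\mathbb{U},\|\cdot\|)$ is the infimum of $|||\mathcal{P}|||$ over all projections onto $\mathbb{U}$, and a projection attaining it is called minimal. The norm is unitarily invariant if multiplication on either side by an orthogonal matrix preserves it. A signed permutation matrix has exactly one nonzero entry, equal to $\pm1$, in each row and each column.

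## 2 The minimal projection

### 2.1 Statement and proof

Signed permutation matrices are orthogonal, so the following statement contains [7, Theorem 1].

**Theorem 1.** *Suppose that $\|\mathbf{V}\mathbf{M}\mathbf{V}^\top\|=\|\mathbf{M}\|$ for all $\mathbf{M}\in\mathbb{R}^{k\times k}$ and all signed permutation matrices $\mathbf{V}$, as is the case for any unitarily invariant norm. Then $\mathcal{Q}$ is a minimal projection onto $\mathbb{U}$.*

*Proof.* Let $\mathcal{P}$ be any projection onto $\mathbb{U}$ and let $\mathbf{Z}:=\mathcal{P}(\mathbf{I})$, so that $\mathrm{tr}(\mathbf{Z})=0$. For $\boldsymbol{\varepsilon}\in\{\pm1\}^k$ and $s\in[\![1:k]\!]$, define $\mathbf{V}=\mathbf{V}_{\boldsymbol{\varepsilon},s}$ by $\mathbf{V}\mathbf{e}_j=\varepsilon_j\mathbf{e}_{j+s}$, with indices taken modulo $k$. The entry

$$
(\mathbf{V}^\top\mathbf{Z}\mathbf{V})_{i,j}=\varepsilon_i\varepsilon_jZ_{i+s,j+s}
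$$

sums to zero over $\boldsymbol{\varepsilon}$ if $i\ne j$, and it sums to $\mathrm{tr}(\mathbf{Z})=0$ over $s$ if $i=j$. Hence $\sum_{\boldsymbol{\varepsilon},s}\mathbf{V}^\top\mathbf{Z}\mathbf{V}=\mathbf{0}$.

Write any matrix as $\mathbf{M}=\mathcal{Q}(\mathbf{M})+t\mathbf{I}$. Since $\mathcal{P}$ fixes the zero-trace matrix $\mathbf{V}\mathcal{Q}(\mathbf{M})\mathbf{V}^\top$, we have

$$
\mathbf{V}^\top\mathcal{P}(\mathbf{V}\mathbf{M}\mathbf{V}^\top)\mathbf{V}=\mathcal{Q}(\mathbf{M})+t\,\mathbf{V}^\top\mathbf{Z}\mathbf{V}.
\tag{1}
$$

The left-hand side has norm at most $|||\mathcal{P}|||\,\|\mathbf{M}\|$, and the mean of the right-hand side over $(\boldsymbol{\varepsilon},s)$ is $\mathcal{Q}(\mathbf{M})$. The triangle inequality gives $\|\mathcal{Q}(\mathbf{M})\|\le|||\mathcal{P}|||\,\|\mathbf{M}\|$, i.e., $|||\mathcal{Q}|||\le|||\mathcal{P}|||$. $\square$

### 2.2 Comparison with earlier arguments

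The proof in [7] starts from a minimal projection and represents it as $\mathbf{M}\mapsto\mathbf{M}-\mathrm{tr}(\mathbf{M})\mathbf{A}$. A separate proposition, based on transposition, makes $\mathbf{A}$ symmetric. The projection is then integrated over the orthogonal group. Lastly, the integral is identified using the invariance of the Haar measure, the spectral theorem, and permutation matrices. Of these steps, we keep only the conjugation of $\mathcal{P}$ that appears on the left-hand side of (1).

The shortest other route that we know is to quote Rudin's theorem in the form of [1, Corollary 2.2]. It says that if a compact group of isometries preserves a subspace and exactly one projection onto this subspace commutes with the group, then this projection is minimal. Written out, that route has three parts: averaging a projection, proving that the average commutes with the group, and classifying the commuting projections. The last two parts are absent from our proof, which never uses that the matrices $\mathbf{V}_{\boldsymbol{\varepsilon},s}$ form a group.

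The devices that remain are classical. The mean of (1) is a finite counterpart of the Marcinkiewicz identity for the Fourier projection, recalled in [1, Example 3.1]. Removing off-diagonal entries by averaging diagonal conjugations is well known in matrix analysis, see [3] and, for sign matrices, [5, Lemma 4.1]. Equalizing diagonal entries by cyclic shifts is folklore.

## 3 The projection constants

Under the hypothesis of Theorem 1, we have $\lambda(\mathbb{U},\|\cdot\|)=|||\mathcal{Q}|||$. It remains to evaluate the norm of this one map.

### 3.1 Polyhedral norms

The norms $\|\mathbf{M}\|_{\infty\to\infty}=\max_i\sum_j|M_{i,j}|$ and $\|\mathbf{M}\|_{1\to1}=\|\mathbf{M}^\top\|_{\infty\to\infty}$ are not unitarily invariant, but they satisfy the hypothesis of Theorem 1. This lets us prove the zero-trace entry of [7, Table 1].

**Corollary 2.** *The projection $\mathcal{Q}$ is minimal for both of these norms, and*

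$$
\lambda(\mathbb{U},\|\cdot\|_{\infty\to\infty})=\lambda(\mathbb{U},\|\cdot\|_{1\to1})=2-\frac1k.
$$

*Proof.* Since $\mathcal{Q}$ commutes with transposition, it suffices to treat the first norm. If $\|\mathbf{M}\|_{\infty\to\infty}\le1$, then the $\ell_1$-norm of the $i$th row of $\mathcal{Q}(\mathbf{M})$ is at most

$$
\sum_{j\ne i}|M_{i,j}|+\Big(1-\frac1k\Big)|M_{i,i}|+\frac1k\sum_{j\ne i}|M_{j,j}|\le1+\frac{k-1}{k}.
$$

This value is attained for $i=1$ and $\mathbf{M}=\mathbf{E}_{1,2}+\mathbf{E}_{2,2}+\cdots+\mathbf{E}_{k,k}$. $\square$

### 3.2 Unitarily invariant norms

We denote by $\|\mathbf{M}\|_{S_p}$ the $\ell_p$-norm of the singular values of $\mathbf{M}$. The spectral norm corresponds to $p=\infty$ and the nuclear norm to $p=1$.

**Theorem 3.** *Every unitarily invariant norm on $\mathbb{R}^{k\times k}$, in particular every Ky-Fan norm, satisfies*

$$
\lambda(\mathbb{U},\|\cdot\|)\le2\,\frac{k-1}{k},
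\tag{2}
$$

*with equality for the spectral and nuclear norms. In addition, for $p\in[1,\infty]$,*

$$
\lambda(\mathbb{U},\|\cdot\|_{S_p})\le\Big[2\,\frac{k-1}{k}\Big]^{|1-2/p|}.
\tag{3}
$$

The statements on Schatten and Ky-Fan norms are those of [7, Theorem 3 and Corollary 4]. The argument given there replaces $\mathbf{M}$ by the diagonal of a Schur triangular form. This step preserves the Schatten norms of normal matrices but not of all matrices, as $\mathbf{E}_{1,2}$ shows. We instead make the diagonal constant, which reduces (2) to the estimate of Bhatia, Choi, and Davis [4] for the off-diagonal part of a matrix. Their estimate is reproved below, and so is the following fact due to Parker [10].

**Proposition 4.** *Any zero-trace complex square matrix is unitarily similar to a matrix with zero diagonal.*

*Proof.* Let the matrix be $\mathbf{N}=\mathbf{H}+\mathrm{i}\mathbf{K}$, of size $n$, where $\mathbf{H}$ and $\mathbf{K}$ are Hermitian with zero trace. We may assume that $\mathbf{H}$ is diagonal, so that $\mathbf{x}^*\mathbf{H}\mathbf{x}=0$ on the torus $\{\mathbf{x}\in\mathbb{C}^n:|x_1|=\cdots=|x_n|=1\}$. The real continuous function $\mathbf{x}^*\mathbf{K}\mathbf{x}$ has mean $\mathrm{tr}(\mathbf{K})=0$ over $\{\pm1\}^n$, so it vanishes at some point $\mathbf{x}$ of this connected torus. In an orthonormal basis starting with $\mathbf{x}/\sqrt n$, the first diagonal entry of $\mathbf{N}$ is zero. The complementary diagonal block has zero trace, and we conclude by induction on $n$. $\square$

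Two textbook results are also used.

- *Von Neumann's theorem* [2, Theorem IV.2.1]. A norm on $\mathbb{R}^k$ that is invariant under permutations and sign changes, when applied to singular values, defines a unitarily invariant norm on $\mathbb{C}^{k\times k}$. By the real singular value decomposition, every unitarily invariant norm on $\mathbb{R}^{k\times k}$ thus extends to one on $\mathbb{C}^{k\times k}$.
- *The Riesz–Thorin theorem for Schatten norms* [12, Chapter 2]. If a linear map on $\mathbb{C}^{k\times k}$ has norms at most $C_0$ on $S_{p_0}$ and $C_1$ on $S_{p_1}$, and if $1/p=(1-\theta)/p_0+\theta/p_1$ with $\theta\in[0,1]$, then it has norm at most $C_0^{1-\theta}C_1^{\theta}$ on $S_p$.

*Proof of Theorem 3.* Extend the norm and the map $\mathcal{Q}$ to $\mathbb{C}^{k\times k}$, and let $\mathbf{M}\in\mathbb{C}^{k\times k}$. Since $\mathcal{Q}$ commutes with unitary conjugations, Proposition 4 applied to $\mathcal{Q}(\mathbf{M})$ lets us assume that all diagonal entries of $\mathbf{M}$ equal $\mathrm{tr}(\mathbf{M})/k$. Set $\omega=e^{2\pi\mathrm{i}/k}$ and $\mathbf{D}=\mathrm{diag}(\omega,\omega^2,\ldots,\omega^k)$. The $(i,j)$th entry of $\mathbf{D}^s\mathbf{M}\mathbf{D}^{-s}$ is $\omega^{s(i-j)}M_{i,j}$, so $\sum_{s=0}^{k-1}\mathbf{D}^s\mathbf{M}\mathbf{D}^{-s}=\mathrm{tr}(\mathbf{M})\mathbf{I}$. It follows that

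$$
\|\mathcal{Q}(\mathbf{M})\|=\Big\|\frac1k\sum_{s=1}^{k-1}\big(\mathbf{M}-\mathbf{D}^s\mathbf{M}\mathbf{D}^{-s}\big)\Big\|\le2\,\frac{k-1}{k}\,\|\mathbf{M}\|,
\tag{4}
$$

which proves (2).

Next, we have $\|\mathbf{E}_{1,1}\|_{S_1}=\|\mathbf{I}-2\mathbf{E}_{1,1}\|_{S_\infty}=1$, while

$$
\mathcal{Q}(\mathbf{E}_{1,1})=\frac1k\,\mathrm{diag}(k-1,-1,\ldots,-1),
\qquad
\mathcal{Q}(\mathbf{I}-2\mathbf{E}_{1,1})=-2\,\mathcal{Q}(\mathbf{E}_{1,1}).
$$

Hence $|||\mathcal{Q}|||=2(k-1)/k$ for the nuclear and spectral norms, and Theorem 1 gives equality in (2) for both.

Finally, $\mathcal{Q}$ is an orthogonal projection for the Frobenius inner product on $\mathbb{C}^{k\times k}$, so it has norm one on $S_2$. Interpolating with (4), for $p_0=2$, $p_1\in\{1,\infty\}$, and $\theta=|1-2/p|$, and then restricting to real matrices yields (3). $\square$

## References

[1] A. G. Aksoy and G. Lewicki. *Minimal projections with respect to various norms.* arXiv:1007.2214, 2010.

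[2] R. Bhatia. *Matrix analysis.* Springer, 1997.

[3] R. Bhatia. *Pinching, trimming, truncating, and averaging of matrices.* American Mathematical Monthly, 107, 602–608, 2000.

[4] R. Bhatia, M.-D. Choi, and C. Davis. *Comparing a matrix to its off-diagonal part.* Operator Theory: Advances and Applications, 40, 151–164, 1989.

[5] J.-C. Bourin and E.-Y. Lee. *Averages over matrix unitary orbits and spectral order.* arXiv:2606.15624, 2026.

[6] E. W. Cheney and W. A. Light. *Approximation theory in tensor product spaces.* Lecture Notes in Mathematics 1169, Springer, 1985.

[7] S. Foucart. *Computation of minimal projections and extensions.* Numerical Functional Analysis and Optimization, 37, 159–185, 2016. Numbering and comments refer to the preprint version.

[8] B. Grünbaum. *Projection constants.* Transactions of the American Mathematical Society, 95, 451–465, 1960.

[9] D. Mielczarek. *Minimal projections onto spaces of symmetric matrices.* Universitatis Iagellonicae Acta Mathematica, 44, 69–82, 2006.

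[10] W. V. Parker. *Sets of complex numbers associated with a matrix.* Duke Mathematical Journal, 15, 711–715, 1948.

[11] W. Rudin. *Projections on invariant subspaces.* Proceedings of the American Mathematical Society, 13, 429–432, 1962.

[12] B. Simon. *Trace ideals and their applications.* Second edition, American Mathematical Society, 2005.
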